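# A Constant-Factor Approximation for β-Interpretable k-Median with Fixed Rational β and a Fixed Number of Feature Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is β-interpretable when every cluster has a feature value held by at least a β fraction of its members. Saisubramanian, Galhotra and Zilberstein introduced this requirement so that a user could trade clustering quality for interpretability. It behaves like a capacity constraint, and tree embeddings, the standard tool for meeting such constraints exactly, lose a factor of $\log k$. We remove this loss for the metric $k$-median objective when β is a fixed rational and the number $m$ of feature values is fixed. For $\beta=a/b$, our deterministic algorithm meets the threshold β exactly, uses at most $k$ clusters, and has approximation ratio $O(8^m b^7)$. The main step approximates the assignment cost, for all choices of centers at once, by a sum of independent terms with no capacities. We also show that a constant ratio for unbounded $m$ would give a constant ratio for $k$-median with hard capacities.

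## 1 Introduction

A decision maker who assigns one policy to each cluster needs to know what its members have in common. Saisubramanian, Galhotra and Zilberstein [1] let the user name the feature values of interest and choose a threshold β. Each cluster must then be dominated, to the extent β, by one of these values. Subject to this, the clustering should be as cheap as possible.

For example, suppose districts are described by their level of sanitation and $\beta=3/4$. Thirty districts with good sanitation can share a cluster with at most ten others. An eleventh must travel to a cluster with room, displace a district that can travel more cheaply, or receive one of the $k$ centers. A shortage of one place can therefore affect distant parts of the solution. Moreover, two valid clusters may have an invalid union, so we cannot simply merge clusters onto the centers of an unconstrained solution.

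The authors of [1] give a 2-approximation for $k$-center at $\beta=1$. For $\beta<1$ they give a heuristic, with a conditional bound on a single iteration, and propose using it for other centroid-based objectives. For $k$-median, the closest guarantee we know is the $O(\log k)$-approximation of Dai, Makarychev and Vakilian [2] for constraints on the group counts of each cluster. It takes time $n^{O(m)}$ on $n$ nodes. To our knowledge, no constant ratio was known even for two feature values and $\beta=3/4$.

We obtain a constant ratio for every fixed $m$ and every fixed rational β. These are the parameters for which the model was designed: the experiments of [1] use $m=4$ and $\beta\in\{0.5,0.6,\dots,1\}$. The metric, $n$ and $k$ are arbitrary.

Our contributions are: (i) a constant-factor approximation for fixed $m$ and fixed rational β that violates no constraint (Theorem 1); (ii) a proof that metric matching with Lipschitz penalties is approximated, within an absolute constant, by cost shares that do not depend on the penalties (Section 3.3); and (iii) a reduction from capacitated $k$-median to the case of unbounded $m$ (Section 2.1).

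## 2 Problem Formulation

Let $V$ be a set of $n$ nodes with a rational metric $d$ of diameter $\Delta$. Distinct nodes may be at distance zero. Each node $v$ has one feature value $f(v)\in F$, where $|F|=m$. A clustering $\mathcal C$ is a partition of $V$ into nonempty clusters.

**Definition ([1]).** The interpretability score of $\mathcal C$ is
$$\mathcal I_F(\mathcal C)=\min_{C\in\mathcal C}\ \max_{c\in F}\ \frac{|\{v\in C:f(v)=c\}|}{|C|}.$$
The clustering is *β-interpretable* if $\mathcal I_F(\mathcal C)\ge\beta$.

In each cluster we fix a most frequent value and call its holders the *majority nodes*.

**Problem Statement.** Among β-interpretable clusterings with at most $k$ clusters, minimize
$$o(\mathcal C)=\sum_{C\in\mathcal C}\ \min_{s\in V}\ \sum_{v\in C}d(v,s).$$
We write $OPT$ for the optimum. Requiring $s\in C$ at most doubles the cost. Requiring exactly $k\le n$ clusters changes nothing, since a non-majority node, or any node of a homogeneous cluster, can be split off as a singleton.

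**Theorem 1.** *Let $\beta=a/b$ with integers $1\le a\le b$. There is a deterministic algorithm that either correctly reports that the instance is infeasible, or returns a β-interpretable clustering with at most $k$ clusters and cost $O(8^m b^7)\cdot OPT$. Its running time is $2^{O(m)}$ times a polynomial in $b$ and the input size.*

### 2.1 The number of feature values

In $k$-median with hard capacities, we open at most $k$ of the given facilities, each at most once, and facility $i$ serves at most $u_i$ clients. A constant-factor approximation is a long-standing goal [3]. Removing $m$ from our ratio and running time would achieve it.

**Proposition 2.** *A polynomial-time α-approximation for $\frac12$-interpretable $k$-median, with $m$ part of the input, gives a polynomial-time $4\alpha$-approximation for $k$-median with hard capacities.*

The proof is in Appendix A.4.

## 3 Solution Approach

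A *center set* is a set $Y\subseteq V\times F$ of at most $k$ locations, each labeled with a feature value. We use
$$M=2^{21}8^m b^3n\Delta+1$$
in place of infinity. Let $D_c(v)$ be the distance from $v$ to the nearest center labeled $c$, or $M$ if there is none. For nonempty $U\subseteq F$, let $D_U=\min_{c\in U}D_c$. We write $x^+=\max(x,0)$.

We first approximate the cost of clustering around $Y$ by a matching cost $G(Y)$. We then approximate $G(Y)$ by a constant plus
$$H(Y)=\sum_{\emptyset\ne U\subseteq F}\ \sum_j\min\{r_U(j),\,D_U(j)\},$$
where $j$ ranges over copies of the nodes and the numbers $r_U(j)$ do not depend on $Y$. Informally, $r_U(j)$ is what $j$ must pay to find room without help from the values in $U$. The function $H$ involves no capacities and can be approximately minimized.

> **Algorithm 1: β-interpretable k-median**
>
> 1. Define $G$ using `assign_heights` (Section 3.1).
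> 2. For each nonempty $U\subseteq F$, obtain $r_U$ from `compute_shares` (Section 3.3).
> 3. Obtain $Y$ by running `choose_centers` on $H$ (Section 3.4).
> 4. If $G(Y)\ge M$, report infeasibility. Otherwise return the clustering of Lemma 3(ii).

### 3.1 From clusters to a matching

Give every node $v$ a total of $a$ *requests* and $b$ *units*. Its units have value $f(v)$. A cluster is valid exactly when its majority nodes own enough units for all its requests.

A matching of requests to units can combine leftovers that no actual cluster could combine. The first subroutine puts a price on leftover units.

**`assign_heights`.** Treat each value $c$ separately, and let $P$ be the set of nodes with that value. For $S\subseteq P$, let $e(S)=b|S|\bmod a$. Run the growth process of Goemans and Williamson [4] on $P$ from time $0$ to time $M$:

- The initial components are the singletons. A component $K$ is *active* if $e(K)>0$.
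- Each active component raises a variable $y_K$, initially zero, at rate one.
- Suppose $p,q$ lie in different components and the variables of the sets separating them sum to $d(p,q)$. Then add the edge $pq$ and merge the two components.

Initially $e(\{p\})$ units of each node $p$ are *alive*. Whenever a merged component has at least $a$ living units, $a$ of them die. Thus a component $K$ always has exactly $e(K)$ living units. The *height* $h(u)\in[0,M]$ of a unit is the length of time for which it is alive. Requests have height zero.

Let $X$ be the set of all requests and units. For distinct $x,x'\in X$ owned by $v,v'$, put
$$d(x,x')=d(v,v')+h(x)+h(x').$$
This satisfies the triangle inequality. Evaluate $D_c$ at a point of $X$ by evaluating it at the owner. Then $D_c$ and $D_U$ are 1-Lipschitz on $X$. Define
$$G(Y)=\min_\mu\sum_j\Big[d(j,\mu(j))+D_{f(\mu(j))}(\mu(j))\Big],$$
where $\mu$ ranges over injections from requests to units. Such injections exist because $a\le b$.

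**Lemma 3.**

*(i) If the instance is feasible, some center set $Y^\star$ has $G(Y^\star)\le35b^3\,OPT$.*

*(ii) Given $Y$ with $G(Y)<M$, we can compute a β-interpretable clustering with at most $|Y|$ clusters and cost at most $88b^4G(Y)$, in time polynomial in $b$ and the input size.*

The proof is in Appendices A.1 and A.2.

### 3.2 Separating the feature values

Fix $U\subseteq F$ and a penalty function $\pi:X\to[0,\infty)$. Consider matchings of some of the requests to units whose values lie **outside** $U$. A matched pair pays its distance, and an unmatched request $j$ pays $\pi(j)$. Let $E_U(\pi)$ be the minimum cost. Let $B$ be the minimum total distance of a matching of all requests to arbitrary units. Note that $B$ does not depend on $Y$.

For $\psi:X\to[0,\infty)$, write
$$\langle\psi\rangle_U=\sum_j\psi(j)-\sum_{u:f(u)\notin U}\psi(u).$$
Grouping these terms along an optimal matching gives weak duality:
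$$\langle\psi\rangle_U\le L\,E_U(\pi)\quad\text{if $\psi$ is $L$-Lipschitz and }0\le\psi\le L\pi.\tag{1}$$
In the same way, $\langle\psi\rangle_\emptyset\le LB$ for every nonnegative $L$-Lipschitz $\psi$.

**Lemma 4.** *For every center set $Y$, we have $B\le G(Y)$ and $E_U(D_U)\le G(Y)$ for all nonempty $U$. Moreover,*
$$G(Y)\le2B+2\sum_{U\ne\emptyset}E_U(D_U).$$

*Proof.* The bound on $B$ is immediate. To bound $E_U(D_U)$, take the matching defining $G(Y)$ and unmatch every pair $(j,u)$ with $f(u)\in U$. The new penalty satisfies $D_U(j)\le d(j,u)+D_{f(u)}(u)$.

For the last inequality, linear programming duality gives numbers $\alpha_j$ and $z_u\ge0$ with
$$G(Y)=\sum_j\alpha_j-\sum_uz_u,\qquad \alpha_j-z_u\le d(j,u)+D_{f(u)}(u).$$
The function $\varphi(x)=\max_j(\alpha_j-d(j,x))^+$ is 1-Lipschitz. It satisfies $\varphi(j)\ge\alpha_j$ and $(\varphi(u)-D_{f(u)}(u))^+\le z_u$. Hence
$$G(Y)\le\sum_j\varphi(j)-\sum_u\big(\varphi(u)-D_{f(u)}(u)\big)^+.\tag{2}$$

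Split the interval $[0,\varphi(x)]$ into layers. Let $\varphi_U(x)$ be the length of the set of $t$ in this interval with $\{c:D_c(x)\ge t\}=U$. Explicitly,
$$\varphi_U=\Big(\min\{\varphi,D_U\}-\max_{c\notin U}D_c\Big)^+,$$
where $D_\emptyset=\infty$ and an empty maximum is zero. So $\varphi_U$ is 2-Lipschitz and $0\le\varphi_U\le D_U$. By construction,
$$\sum_U\varphi_U=\varphi,\qquad\sum_{U\not\ni c}\varphi_U=(\varphi-D_c)^+.$$
The right side of (2) therefore equals $\sum_U\langle\varphi_U\rangle_U$. Apply weak duality to each term. ∎

### 3.3 Removing the capacities

The requests in $E_U(\pi)$ still compete for units. We now show that this competition can be settled before $\pi$ is known.

**`compute_shares`.** Start from the empty matching between the requests and the units with values outside $U$. Repeatedly augment along a cheapest augmenting path, chosen among all unmatched requests and units. Let $r_U(j)$ be the increase in cost at the step that first matches $j$. Put $r_U(j)=\infty$ if $j$ is never matched.

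We use two standard properties of successive shortest paths. The matching after $i$ steps is cheapest among all matchings of size $i$, and the increases are nonnegative and nondecreasing.

**Lemma 5.** *For every 1-Lipschitz $\pi:X\to[0,\infty)$,*
$$E_U(\pi)\le\sum_j\min\{r_U(j),\pi(j)\}\le264\,E_U(\pi).$$

*Proof.* We omit the subscript $U$.

*The first inequality.* Let $\mathrm{val}(S)$ be the minimum cost of matching a set $S$ of requests. If $S\subseteq S'$, $j\notin S'$, and $S'+j$ can be matched, then
$$\mathrm{val}(S+j)-\mathrm{val}(S)\le\mathrm{val}(S'+j)-\mathrm{val}(S').$$
This is the substitutes property of assignments [5]. To see it, superimpose optimal matchings for $S$ and $S'+j$. The alternating path starting at $j$ ends at a unit. Exchanging its edges gives matchings for $S+j$ and $S'$.

Inserting requests in the order in which the subroutine matches them now gives $\mathrm{val}(S)\le\sum_{j\in S}r(j)$. Take $S=\{j:r(j)\le\pi(j)\}$ and leave the other requests unmatched.

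*Duals for constant penalties.* For $t>0$, let $N_t$ be the matching obtained after all steps with increase at most $t$. It is optimal for the constant penalty $t$, and it leaves $j$ unmatched exactly when $r(j)>t$.

By duality, as in Lemma 4, there is a 1-Lipschitz $\varphi_t:X\to[0,t]$ with $\langle\varphi_t\rangle=E(t)$. Equality in (1) forces the following:

- $\varphi_t(j)-\varphi_t(u)=d(j,u)$ on every edge of $N_t$;
- $\varphi_t=t$ on unmatched requests;
- $\varphi_t=0$ on unmatched units with values outside $U$.

Let $t$ range over a finite sequence $t_0,2t_0,4t_0,\dots$ that ends above $\max\pi$. Choose $t_0$ so that $6t_0$ is below every positive value of $\min\{r(j),\pi(j)\}$.

We may assume $\varphi_{2t}\ge\varphi_t$. Indeed, the pointwise maximum and minimum of these functions have the same total dual value as the original pair. The minimum is feasible for penalty $t$, so the maximum is optimal for penalty $2t$. Make this replacement in increasing order of $t$.

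*A test function for one scale.* For $p\ge0$, define
$$\theta_t(x,p)=\min\big\{\varphi_{2t}(x)-\varphi_t(x),\ (p-5t)^+\big\}+\big(\varphi_{2t}(x)-\mathrm{dist}(p,[3t,9t])\big)^+,$$
and put $\psi_t(x)=\theta_t(x,\pi(x))\ge0$. The first term switches on the dual increment where the penalty is large. The second compensates for the error caused by switching it on.

We claim that $\psi_t(j)\ge\psi_t(u)$ on every edge $(j,u)$ of $N_{2t}$. In passing from $u$ to $j$, the function $\varphi_{2t}$ rises by exactly $d(j,u)\le2t$. The functions $\varphi_t$ and $\mathrm{dist}(\pi,[3t,9t])$ rise by at most this amount. So neither $\varphi_{2t}-\varphi_t$ nor the second term decreases.

The first term can therefore decrease only if
$$\pi(j)<\pi(u),\qquad\pi(u)>5t,\qquad\pi(j)<7t,$$
and then it decreases by at most $d(j,u)$. In that case both penalties lie in $[3t,9t]$, so the second term rises by exactly $d(j,u)$. This proves the claim.

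The function $\psi_t$ vanishes on the available units left unmatched by $N_{2t}$. It is at least $t$ on unmatched requests with $\pi(j)\ge6t$. Consequently,
$$\langle\psi_t\rangle\ge t\cdot\big|\{j:\min\{r(j),\pi(j)\}\ge6t\}\big|.$$
Let $\Psi=\sum_t\psi_t$. Counting each request only at its largest eligible $t$ gives
$$\langle\Psi\rangle\ge\frac1{12}\sum_j\min\{r(j),\pi(j)\}.\tag{3}$$

*The sum over scales is Lipschitz.* Put $\Theta=\sum_t\theta_t$ and fix $p$. Terms with $t\ge p$ vanish. Terms with $11t\le p$ equal $\varphi_{2t}-\varphi_t$, so they telescope to a 2-Lipschitz function of $x$. At most four terms remain, each 3-Lipschitz. Thus $\Theta$ is 14-Lipschitz in $x$.

Now fix $x$. Each $\theta_t$ is 2-Lipschitz in $p$ and varies only on $[t,11t]$. A point lies in at most four of these intervals, so $\Theta$ is 8-Lipschitz in $p$. Also $\Theta(x,0)=0$.

It follows that $\Psi(x)=\Theta(x,\pi(x))$ is 22-Lipschitz and $0\le\Psi\le8\pi$. By (1), $\langle\Psi\rangle\le22E(\pi)$. Together with (3), this proves the lemma. ∎

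Apply Lemma 5 with $\pi=D_U$ and combine it with Lemma 4. For every center set $Y$,
$$\tfrac12G(Y)\ \le\ B+H(Y)\ \le\ 264\cdot2^m\,G(Y).\tag{4}$$

### 3.4 Choosing the centers

View each pair $(j,U)$ as a client that either travels to a center with a label in its list $U$ or pays $r_U(j)$.

**`choose_centers`.** At each distance scale, replace the clients with a given list by well-separated weighted pivots. Since there are fewer than $2^m$ lists, the balls around the pivots form short chains. These chains define a hierarchy of partitions, on which dynamic programming selects the centers. Repeat with varying pivots, so that no client carries much weight on average, and keep the best result.

**Lemma 6.** *In time $2^{O(m)}$ times a polynomial in $b$ and the input size, `choose_centers` deterministically finds a center set $Y$ with $H(Y)\le54\cdot4^m\min_{Y'}H(Y')$.*

The details and proof are in Appendix A.3.

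*Proof of Theorem 1.* Suppose the instance is feasible. By Lemmas 4, 5 and 6, and then Lemma 3(i),
$$G(Y)\le2B+108\cdot4^mH(Y^\star)\le(2+108\cdot264\cdot8^m)\,G(Y^\star)\le2^{21}8^mb^3\,OPT.$$
Since $OPT\le n\Delta$, we have $G(Y)<M$. Lemma 3(ii) then returns a valid clustering of cost $O(8^mb^7)\,OPT$.

If the instance is infeasible, Lemma 3(ii) implies $G(Y)\ge M$, so the algorithm reports this. The work outside Lemmas 3 and 6 consists of $m$ growth processes and $O(2^m)$ matching computations on $O(bn)$ points. ∎

## 4 Related Work

**Interpretable clustering.** The model studied here is due to [1]. Explainable $k$-median [6] instead requires clusters described by a threshold tree. Minimum representation clustering [7] asks each group to reach a threshold in a prescribed number of clusters, and is approached there through integer programming.

**Clustering with proportion constraints.** Chierichetti et al. [8] introduced the use of small valid groups, called fairlets, which our rounding also forms. Bera et al. [9] and Bercea et al. [10] obtain constant ratios for proportion bounds with additive violations. Vakilian [11] obtains ratio $O(\log k)$ for exact pairwise fairness. All these constraints are preserved under unions of clusters.

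Dai, Makarychev and Vakilian [2, Remark 1.4] state their $O(\log k)$ bound for arbitrary sets of admissible count vectors. β-interpretability is such a set, although it is not closed under unions, so several clusters must be allowed at one location. Theorem 1 replaces the logarithm by a constant for this constraint when $m$ and β are fixed. For hard capacities, Dai and Li [3] obtain constant ratios with a $1+\varepsilon$ violation of either the capacities or $k$.

**Techniques.** The growth process and the degree-counting argument come from Goemans and Williamson [4]. The first inequality of Lemma 5 is a standard consequence of Shapley's substitutes property [5]. We have not seen its second inequality, or Lemma 4, elsewhere. Our pivots follow the filtering of Charikar et al. [12] and the pivoting of Ailon, Charikar and Newman [13]. We balance their weights by the argument behind Blackwell's approachability theorem [14].

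## 5 Conclusion

For a fixed rational β and a fixed number of feature values, exact β-interpretability admits a constant-factor approximation under the $k$-median objective. The heights and shares do not depend on $k$, so one reduction serves every budget of clusters.

The constant is large, and we have not optimized it. It is exponential in $m$ and depends on the denominator of β. Reducing either dependence is a natural next step. Our proof does not cover $k$-means, because Lemmas 4 and 5 rely on Lipschitz duality for unsquared distances.

## Appendix

### A.1 A forest lemma

Fix a value $c$, its node set $P$, and its growth process. For any $p,q\in P$,
$$\sum_{K\text{ separates }p,q}y_K\le d(p,q),\tag{5}$$
with equality if the edge $pq$ was added.

Suppose some units of value $c$ are marked as *used*. For $S\subseteq P$, let $\sigma(S)$ count its unused units, and let $n_\tau(S)$ count its units of height greater than $\tau$. Call $S$ *safe* if $\sigma(S)\ge e(S)$. Equivalently, $S$ has at most $a\lfloor b|S|/a\rfloor$ used units. A disjoint union of safe sets is safe.

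Let $\nu(\tau)$ be the number of unsafe components at time $\tau$, and put
$$\Pi_c=\int_0^M\nu(\tau)\,d\tau=\sum_{K\text{ unsafe}}y_K.$$
The two expressions agree because unsafe components are active.

**Lemma 7.** *If $\Pi_c<M$, we can efficiently compute a spanning forest on $P$ with the following properties.*

1. *Every component is safe.*
2. *The total length is at most $6a^2\Pi_c$.*
3. *For almost every $\tau\in[0,M]$, the sum of $n_\tau(C)$ over the components $C$ with $n_\tau(C)>\min\{a,\sigma(C)\}$ is at most $2a^3\nu(\tau)$.*

*Proof.* Start with all edges added by the growth process. Every component is safe. Otherwise it would contain an unsafe component at every earlier time, giving $\Pi_c\ge M$.

Visit the successive partitions of the growth process in reverse order. At each stage, call the parts of the current partition *blocks* and contract them. Call the surviving edges between blocks *links*. Apply these rules to the contracted forest until none deletes a link:

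- If all blocks of a tree are safe, delete all its links.
- If both sides of a link have $\sigma\ge a$, delete it.
- If a leaf block $K$ is safe, and either $\sigma(K)=0$ or the rest of its tree has $\sigma\ge a$, delete its link.

Each new component is a safe block, or has $\sigma\ge a$, or results from removing a block with $\sigma=e=0$. So all components stay safe, proving property 1.

At the end of a stage, consider a tree with at least two blocks. It has $z\ge1$ unsafe blocks by the first rule. By the third rule, every safe leaf has $\sigma\ge1$, and there are at most $a$ safe leaves. The tree thus has at most $z+a$ leaves.

By the second rule, each link can be directed away from a side with $\sigma<a$. Some block is a sink. Every branch at this block has $\sigma<a$ and contains a leaf. Hence at most $1+(a-1)(z+a)$ blocks have $\sigma>0$. An active block is unsafe or has $\sigma>0$, so the number of active blocks is at most
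$$z+1+(a-1)(z+a)\le2a^2z.$$

In a tree, the degrees of any $q$ vertices sum to at most $2q$ plus the number of leaves. The active blocks therefore have total degree at most $6a^2z$, and later deletions only lower this. By equality in (5), the final length is $\sum_Ky_K\deg(K)$, where $\deg(K)$ counts the final edges leaving $K$. This is at most $6a^2\int\nu(\tau)\,d\tau$, proving property 2.

For property 3, fix a time $\tau$ at which no merge occurs, and consider the end of the corresponding stage. The trees with at least two blocks contain at most $2a^2\nu(\tau)$ active blocks. So they contain at most $2a^3\nu(\tau)$ units alive at $\tau$.

Every other tree is a single safe block $K$, with $n_\tau(K)=e(K)\le\min\{a,\sigma(K)\}$. All components later formed inside $K$ also satisfy $n_\tau\le\min\{a,\sigma\}$. Indeed, a safe block of an earlier partition has $n_\tau\le e\le\sigma$. The bound is immediate for a component with $\sigma\ge a$, and removing a block with $\sigma=0$ preserves it. ∎

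### A.2 Proof of Lemma 3

**Part (i).** Take an optimal clustering and label each center with the majority value of its cluster. This defines $Y^\star$. Within each cluster, match the requests to units of majority nodes. Ignoring heights, the matching distances total at most $(a+b)OPT$ and the terms $D_c$ total at most $b\,OPT$.

Mark the matched units as used. The number of used units in an unsafe set $K$ lies in $(a\lfloor b|K|/a\rfloor,\ b|K|]$, so it is not divisible by $a$. Each cluster uses a multiple of $a$ units. Hence $K$ separates two majority nodes of some cluster.

In each cluster, join the majority nodes to the one nearest the center. These stars have total length at most $2\,OPT$, and every unsafe set is crossed by a star edge. By (5),
$$\sum_c\Pi_c\le2\,OPT<M.$$

Apply Lemma 7 to each value, and consider a component $C$ whose tree has length $\lambda$. Let $Z$ be the set of its $\sigma(C)$ highest units. There are as many used units inside $Z$ as unused units of $C$ outside $Z$, so pair them. Whenever a used unit $u\in Z$ has $h(u)>\lambda$, move its request to the partner of $u$. Apart from heights, each move adds at most $2\lambda$.

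The cost of these moves, plus all heights now paid in $C$, is at most
$$\sum_{u\notin Z}h(u)+2\sum_{u\in Z}\min\{h(u),\lambda\}
\le2\int_0^M\Big[(n_\tau(C)-\sigma(C))^++\mathbf 1_{\tau<\lambda}\min\{n_\tau(C),\sigma(C)\}\Big]d\tau,$$
where the sums range over units of $C$. The integrand is always at most $n_\tau(C)$. When $n_\tau(C)\le\min\{a,\sigma(C)\}$, it is at most $a\mathbf 1_{\tau<\lambda}$.

By properties 2 and 3, the total for value $c$ is at most $2(6a^3+2a^3)\Pi_c$. Therefore
$$G(Y^\star)\le(3b+32a^3)\,OPT\le35b^3\,OPT.$$

**Part (ii).** Compute the matching defining $G=G(Y)$ and mark its units as used. An unsafe component has more living units than unused ones, so it contains a used living unit. Thus $\sum_c\Pi_c$ is at most the total height paid, which is at most $G<M$. Lemma 7 gives forests of total length $\ell\le6a^2G$. Ignore components with no used unit. Since $G<M$, the value of each remaining component labels some center.

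*Forming groups.* Consider a component $C$ of value $c$ whose tree has length $\lambda$. List its nodes in preorder and cut the list into *groups* of $a$ nodes, with the last possibly smaller. The group diameters sum to at most $2\lambda$.

Give each group $g$ exactly $\lfloor b|g|/a\rfloor\ge|g|$ *seats*. The groups of $C$ then have $\lfloor b|C|/a\rfloor$ seats in total. Let $s_g$ be the center labeled $c$ that is nearest to $g$, and define
$$\rho_g=\max_{p\in g}d(p,s_g),\qquad\kappa(v,g)=d(v,s_g)+\rho_g.$$

Assign each request to the group owning its unit, allowing $a$ requests per seat. Only the last group of $C$ can overflow, and by fewer than $a$ requests. Since $C$ is safe, these requests can be moved to other groups of $C$ with room.

Suppose a request of $v$ has its unit at node $p$ and ends in group $g$. The triangle inequality gives
$$\kappa(v,g)\le d(v,p)+2D_c(p)+2\,\mathrm{diam}(g)+3d(p,g).$$
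Here $d(p,g)$ is zero for unmoved requests and at most $\lambda$ for moved ones. Each group receives at most $ab$ requests. The sum over all requests is therefore at most $2G+7ab\ell$.

Giving each request weight $1/a$ yields a fractional assignment of nodes to seats, of $\kappa$-cost at most $44a^2bG$. By integrality of bipartite matching, we can compute an integral assignment of no greater cost.

*Seating groups with their own members.* Call a group *open* if one of its seats is occupied. Reserve one seat in each open group for each of its members, and move those members to their reserved seats.

Every other node starts at its assigned seat. While its current seat is reserved for some $p$, it moves on to the seat originally assigned to $p$. This map on seats is injective, and no starting seat lies in its image. So the walks are finite and disjoint, and they end at distinct unreserved seats of open groups.

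Regard the seats of $g$ as located at $s_g$. A step through a member $p\in g$ has length at most $\rho_g$ plus the distance from $p$ to its original seat. The final total distance is thus at most the original total distance plus $2\sum_{g\text{ open}}|g|\rho_g$. This is at most $2a$ times the $\kappa$-cost, hence at most $88a^3bG\le88b^4G$.

Each open group $g$ now seats all its own members and at most $|g|/\beta$ nodes altogether. Merge the occupants of groups that have the same labeled center. The resulting clusters are β-interpretable, and there are at most $|Y|$ of them. ∎

### A.3 Proof of Lemma 6

A client $(j,U)$ is located at the owner of $j$. It has list $U$ and penalty $\min\{r_U(j),M\}$. Truncating the penalties at $M$ does not change $H$.

Put $\Lambda=3\cdot2^m$ and use scales $s_i=\Lambda^is_0$, ending at the first one that is at least $M$. Choose $s_0>0$, of polynomial bit length, so that $2s_1$ is below $M$ and below every positive distance and penalty. We run $R=(an)^2$ rounds of the following construction.

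**Pivots.** For each level $i$ and list $U$, consider the clients with list $U$ and penalty greater than $s_i$. Each has a counter recording its total weight at this level in earlier rounds. Repeatedly choose a remaining client with the smallest counter as a *pivot*, and remove all remaining clients within distance $s_{i+1}$ of it. The pivot's weight is the number removed, including itself. Non-pivots have weight zero.

We claim that every counter ends at most $2R$. Fix $i$ and $U$. Before a round, let $x_v$ be the counter of client $v$ minus the number of completed rounds, and let $w_v$ be its weight in the coming round. Every client is removed by a pivot with no larger counter, so
$$\sum_vx_v(w_v-1)\le0.$$
The weights sum to the number of clients considered, which is at most $an$. Hence $\sum_v(w_v-1)^2\le(an)^2=R$. It follows that $\sum_vx_v^2$ grows by at most $R$ per round. At the end, $x_v\le R$, proving the claim.

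**Partitions.** In each round, let $\mathcal Q_{-1}$ be the partition of $V$ into singletons. Obtain $\mathcal Q_i$ from $\mathcal Q_{i-1}$ by merging, for each level-$i$ pivot, all parts that meet the closed ball of radius $s_i$ around it.

We show by induction that the parts of $\mathcal Q_i$ have diameter at most $s_{i+1}$. Call two level-$i$ pivots adjacent if their balls meet a common part of $\mathcal Q_{i-1}$. Adjacent pivots are within distance $3s_i$. A connected set of $2^m$ pivots would contain two with the same list at distance at most $3(2^m-1)s_i<s_{i+1}$, which is impossible. Each merged part therefore involves fewer than $2^m$ pivots. Its points are within $2s_i$ of these pivots, so its diameter is at most
$$\big(3(2^m-2)+4\big)s_i\le s_{i+1}.$$

**Dynamic program.** A level-$i$ pivot is *served* if its part of $\mathcal Q_i$ contains a center with a label in its list. Define
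$$\Phi(Y)=\sum_is_i\cdot(\text{total weight of unserved level-}i\text{ pivots}).$$

The partitions form a tree, to which we add $V$ as a root. For each part, each $k'\le k$ and each $T\subseteq F$, store the least cost of that part and its descendants when it contains $k'$ centers with label set exactly $T$. Combine children one at a time, adding their center counts and taking the union of their label sets. The cost of the part's own pivots is then determined by $T$. This minimizes $\Phi$ exactly, with $O(k^24^m)$ operations per combination. Among the $R$ minimizers, return one with the smallest $H$.

**Guarantee.** Consider a client that pays $x>0$ in $H(Y)$, and let $i$ be the largest level with $2s_{i+1}<x$. Its penalty exceeds $s_i$, so it is removed by some level-$i$ pivot. That pivot is unserved, since otherwise an acceptable center would lie within $2s_{i+1}$ of the client. As $x\le2\Lambda^2s_i$, in every round and for every $Y$,
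$$H(Y)\le2\Lambda^2\Phi(Y).$$

Now let $Y^\circ$ minimize $H$. A client that pays $x$ in $H(Y^\circ)$ can be an unserved level-$i$ pivot for $Y^\circ$ only if $s_i<x$. Since $\Lambda\ge6$, these scales sum to at most $6x/5$. The client's total weight at each level is at most $2R$. So the average of $\Phi(Y^\circ)$ over the rounds is at most $3H(Y^\circ)$.

In some round, the minimizer $Y$ therefore satisfies
$$H(Y)\le2\Lambda^2\Phi(Y)\le2\Lambda^2\Phi(Y^\circ)\le54\cdot4^mH(Y^\circ).\qquad∎$$

### A.4 Proof of Proposition 2

Take a feasible capacitated instance with $N$ clients, $q$ facilities, budget $k$ and optimum $OPT_{\rm cap}$. We may assume $k\le q$ and $1\le u_i\le N$. Put $L=4k$ and $W=LN(k+2)$. Call a node *private* if no other node shares its value.

Place $2L$ private nodes at each client. At facility $i$, place $W$ nodes of a new value $p_i$, then $Lu_i$ nodes of a new value $c_i$, and $W-Lu_i$ private nodes. Allow $q+k$ clusters and set $\beta=1/2$.

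Given an optimal capacitated solution, form a $p_i$-cluster at every facility and an additional $c_i$-cluster at every open facility. At an open facility, these two clusters have room for all the local nodes and $2Lu_i$ more. Hence $OPT\le2L\,OPT_{\rm cap}$.

Conversely, take a valid clustering of cost $A$. Put two seats at every node whose value is the majority value of some cluster. Seating the members of each cluster at its majority nodes costs at most $3A$.

Every $p_i$ must be a majority value. Otherwise the number of seats would be at most
$$2W(q-1)+2LN(k+1)<2Wq,$$
which is too few. So there are at most $k$ other majority values. Let $S$ be the set of facilities $i$ for which $c_i$ is one of them.

There are $2W$ seats at every facility, another $2Lu_i$ at each $i\in S$, and at most $2k$ seats at private nodes. By the triangle inequality, we may assume that the $2W$ nodes at each facility occupy the first $2W$ seats there.

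Discard the client nodes sitting in private seats and divide by $2L$. This gives a fractional assignment to $S$ that respects the capacities, serves at least $N-1/4$ clients, and costs at most $3A/(2L)$. Write it as a convex combination of integral partial assignments. Those serving all clients have total weight at least $3/4$, so one of them costs at most $2A/L$. A minimum-cost assignment to $S$ does at least as well. If $A\le\alpha\,OPT$, its cost is at most $4\alpha\,OPT_{\rm cap}$. ∎
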